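\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lap}{\boldsymbol{\Delta}}

\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title[Estimation with Arbitrary Eigenvalues]{Maximum Likelihood without a Law of Large Numbers in Diagonalizable Stochastic Hyperbolic Equations}
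\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear stochastic equation of second order in time, with additive space-time white noise and finitely many unknown coefficients, is observed on a fixed time interval through $N$ Fourier modes. The operators have common eigenfunctions and arbitrary eigenvalues. It is shown that the maximum likelihood estimator always converges with probability one as $N\to\infty$. It recovers every linear combination of the coefficients that can be recovered by any method, and the error obeys an iterated logarithm bound. Under mild conditions, the studentized estimators of the coefficients in the evolution operator are asymptotically normal, even when the observed information satisfies no law of large numbers.
\end{abstract}

\maketitle

\section{Introduction}

Consider a noisy string with fixed ends,
\begin{equation}\label{string}
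u_{tt}=\theta_1u_{xx}+\theta_2u_t+\dot W,\qquad 0<x<\pi,\quad 0<t\le T,
\end{equation}
where $\theta_1>0$ and $\theta_2$ are unknown. The Fourier modes of $u$ are independent oscillators. If the first $N$ modes are recorded, then each carries a vanishing share of the total information, and the maximum likelihood estimator can be studied by a law of large numbers.

Now record one mode per octave, namely the modes $2,4,\ldots,2^N$. The information about $\theta_1$ is of order $4^N$. A fixed share of it comes from the last mode, so the law of large numbers is lost. The information about $\theta_2$ is only of order $N$, the logarithm of $4^N$. In regression with random regressors, an imbalance of this size can make least squares converge to a wrong value \cite{LW}. Can this happen for a diagonalizable equation? More generally, is there a choice of eigenvalues for which a coefficient can be estimated consistently, but maximum likelihood fails to converge to it?

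We answer this question for the equation
\begin{equation}\label{eq}
\ddot u+\Big(\A_0+\sum_{i=1}^{p_1}\theta_{1i}\A_i\Big)u
=\Big(\B_0+\sum_{j=1}^{p_2}\theta_{2j}\B_j\Big)\dot u+\dot W,\qquad 0<t\le T,
\end{equation}
where $W$ is a cylindrical Brownian motion on a Hilbert space and $\theta=(\theta_1,\theta_2)\in\R^{p_1}\times\R^{p_2}=\R^p$ is unknown. The operators acting on $u$ and $\dot u$ are called the {\tt evolution} and {\tt dissipation} operators. There are two goals:
\begin{itemize}
\item to describe the almost sure behavior of the estimator with no conditions on the eigenvalues;
\item to find out which coefficients keep their usual confidence intervals when the law of large numbers fails.
\end{itemize}

For parabolic equations with elliptic operators, the spectral estimator was studied by Huebner and Rozovskii \cite{HR} and, for several parameters, by Huebner \cite{Hub}. Lototsky \cite{Lot} gives a criterion in terms of the eigenvalues for one parameter. The work closest to ours is that of Liu and Lototsky \cite{LL} (see also \cite{LL2}), who treat \eqref{eq} with $p_1=p_2=1$ under a hyperbolicity condition. They prove strong consistency for power-like eigenvalues. For general eigenvalues they prove consistency in probability and asymptotic normality, provided the information $a_k$ in mode $k$ is {\em slowly increasing}: $\sum_{k\le N}a_k^2=o\big((\sum_{k\le N}a_k)^2\big)$. They note that their argument suggests no natural condition for almost sure convergence. Later work on several parameters, such as that of Tiepner and Ziebell \cite{TZ} on local measurements, also relies on the normalized information having a non-random limit.

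The estimator is a least squares estimator, but general regression theory does not settle the question. For non-random regressors, a coefficient is estimated strongly consistently as soon as the variance of its estimator tends to zero \cite{AT,LRW}. For random regressors, Lai and Wei \cite{LW} require the smallest eigenvalue of the information matrix to dominate the logarithm of the largest, and show that this cannot be dropped. Time-uniform bounds for self-normalized vectors likewise contain the logarithm of the condition number \cite{WWR}. For Gaussian noise, a Bayesian argument gives convergence for Lebesgue almost every parameter \cite{Kum,St}, but the exceptional set can be non-empty \cite{NR}.

Our standing assumptions are the following.
\begin{itemize}
\item The initial conditions are zero.
\item The equation is {\tt diagonalizable}: all the operators have a common orthonormal basis of eigenfunctions. On the $k$th eigenfunction, $\A_0$ and $\B_0$ have real eigenvalues $\kappa_k$ and $\rho_k$. The eigenvalues of $\A_1,\ldots,\A_{p_1}$ form a vector $\tau_k\in\R^{p_1}$, and those of $\B_1,\ldots,\B_{p_2}$ form a vector $\nu_k\in\R^{p_2}$.
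\item No parameter is redundant: the $\tau_k$ span $\R^{p_1}$ and the $\nu_k$ span $\R^{p_2}$.
\end{itemize}
The Fourier coefficients of the solution then satisfy
\begin{equation}\label{mode}
\ddot u_k-\mu_k\dot u_k+\lambda_ku_k=\dot w_k,\qquad
\lambda_k=\kappa_k+\theta_1\cdot\tau_k,\quad \mu_k=\rho_k+\theta_2\cdot\nu_k,
\end{equation}
with independent standard Brownian motions $w_k$. Two further conditions are used only where stated:
\begin{gather}
\sup_k\mu_k<\infty,\qquad \inf_k\lambda_k>-\infty;\tag{B}\label{B}\\
\lambda_k\to+\infty,\qquad \mu_k^+=o(\sqrt{\lambda_k}),\qquad \mu_k^-=o(\lambda_k).\tag{H}\label{H}
\end{gather}
The first two requirements in \eqref{H} hold for every equation that is hyperbolic in the sense of \cite{LL}.

Let $\hat\theta_N$ be the maximum likelihood estimator based on $u_1,\ldots,u_N$, let $K_N$ be the observed information matrix, and let $\Psi_N=\E K_N$; the formulas are in Section \ref{sec:est}. For a non-zero $\ev\in\R^p$ put
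$$
s_N^2=\ev^\top K_N^{-1}\ev,\qquad \sigma_N^2=\ev^\top\Psi_N^{-1}\ev .
$$
Thus $s_N$ is the usual standard error of $\ev\cdot\hat\theta_N$. Our main result is as follows.

\begin{theorem}\label{main}
Let $\theta\in\R^p$ be arbitrary.
\begin{enumerate}
\item With probability one, $\hat\theta_N$ has a finite limit as $N\to\infty$.
\item If $\sigma_N\to0$, then $\ev\cdot\hat\theta_N\to\ev\cdot\theta$ with probability one. Otherwise no estimator of $\ev\cdot\theta$ is consistent, even in probability, throughout a neighborhood of $\theta$.
\item If $\sigma_N\to0$, then, with probability one, $s_N\to0$ and
\begin{equation}\label{lil}
\limsup_{N\to\infty}\frac{|\ev\cdot(\hat\theta_N-\theta)|}{s_N\sqrt{2\ln\ln(1/s_N)}}\le C,
\end{equation}
where $C$ depends only on $p$. Under \eqref{B} one can take $C=1$, and this value cannot be lowered.
\item If $\sigma_N\to0$, $\ev\in\R^{p_1}\times\{0\}$, and \eqref{H} holds, then $\ev\cdot(\hat\theta_N-\theta)/s_N$ converges in distribution to a standard Gaussian random variable.
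\end{enumerate}
\end{theorem}

On an open parameter set, maximum likelihood is therefore strongly consistent for $\ev\cdot\theta$ whenever any estimator is consistent. Part (4) separates the two kinds of coefficients: its analog for the dissipation operator is false. We do not determine the best constant in \eqref{lil} when \eqref{B} fails.

Two facts replace the law of large numbers. The first is the inequality $\E\det K_N\ge\det\Psi_N$, which comes from a time reversal symmetry of a single oscillator. The second (Lemma \ref{partition}) is that any range of values of $N$, however long, splits into polynomially many non-random intervals on which $K_N^{-1}$ is nearly constant. This permits a chaining argument that does not involve the condition number.

We write $x^{\pm}=\max(\pm x,0)$, and $a_k\bowtie b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$. Inequalities between symmetric matrices are inequalities between quadratic forms. Intervals of indices consist of integers. The standard results that we use are collected in the Appendix.

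\section{Diagonalizable Equations: A Single Mode}\label{sec:one}

We identify the solution of \eqref{eq} with the sequence $\{u_k\}$, which is well defined for any eigenvalues. Fix a mode and drop the index $k$. Let $f$ solve
\begin{equation}\label{fund}
\ddot f-\mu\dot f+\lambda f=0,\qquad f(0)=0,\quad\dot f(0)=1 .
\end{equation}
Then $u(t)=\int_0^tf(t-s)\,dw(s)$ and $v(t):=\dot u(t)=\int_0^t\dot f(t-s)\,dw(s)$. Define
$$
G=\int_0^T\begin{pmatrix}u^2&uv\\uv&v^2\end{pmatrix}dt,\qquad
\E G=\begin{pmatrix}U&R\\R&V\end{pmatrix}.
$$
Since $G_{12}=u^2(T)/2$, the It\^o isometry gives
$$
U=\int_0^T(T-t)f^2\,dt,\qquad V=\int_0^T(T-t)\dot f^2\,dt,\qquad R=\frac12\int_0^Tf^2\,dt.
$$
The matrix $\E G$ is positive definite because $f$ and $\dot f$ are linearly independent.

\begin{proposition}\label{det}
For all real $\lambda,\mu$ and all $T>0$, $\ \E\det G\ge\det\E G$.
\end{proposition}

\begin{proof}
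Let $H_1,H_2$ be the integral operators on $L_2(0,T)$ with kernels
$$
H_1(t,s)=f(t+s-T)1_{\{t+s>T\}},\qquad H_2(t,s)=\dot f(t+s-T)1_{\{t+s>T\}}.
$$
Both are self-adjoint. In terms of the Brownian motion $\tilde w(s)=w(T)-w(T-s)$,
$$
u(t)=\int_0^TH_1(t,s)\,d\tilde w(s),\qquad v(t)=\int_0^TH_2(t,s)\,d\tilde w(s).
$$
Hence $G_{ij}-\E G_{ij}$ is the double Wiener--It\^o integral of the kernel of $(H_iH_j+H_jH_i)/2$. With $\|\cdot\|_2$ the Hilbert--Schmidt norm, it follows that
\begin{align*}
\Cov(G_{11},G_{22})&=2\tr(H_1^2H_2^2)=2\|H_1H_2\|_2^2,\\
\Var G_{12}&=2\big\|\tfrac12\big(H_1H_2+(H_1H_2)^*\big)\big\|_2^2\le2\|H_1H_2\|_2^2 .
\end{align*}
Finally, $\E\det G-\det\E G=\Cov(G_{11},G_{22})-\Var G_{12}$.
\end{proof}

The next bound is needed only for the constant $1$ in \eqref{lil}.

\begin{proposition}\label{laplace}
Let $\mu\le\Lambda$ and $\lambda\ge-\Lambda$, where $\Lambda\ge0$. For every integer $n\ge1$ there is a $c_n>0$, depending only on $n,\Lambda,T$, such that
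$$
\E\exp(-x^\top Gx)\le\big(1+c_n\,x^\top(\E G)x\big)^{-n/2},\qquad x\in\R^2.
$$
\end{proposition}

\begin{proof}
Put $g=x_1f+x_2\dot f$ and $X(t)=\int_0^tg(t-s)\,dw(s)$, so that $x^\top Gx=\int_0^TX^2dt$. Given the past at time $iT/n$, the path of $X$ over the next $T/n$ units of time is a known function plus an independent copy of $X|_{[0,T/n]}$. Applying \eqref{gauss} $n$ times, we get
$$
\E\exp(-x^\top Gx)\le\Big(1+2\int_0^{T/n}(T/n-t)g^2\,dt\Big)^{-n/2}
\le\Big(1+2t_0\int_0^{2t_0}g^2\,dt\Big)^{-n/2},
$$
where $t_0=T/(3n)$. The roots $r_\pm$ of $r^2-\mu r+\lambda=0$ have real parts at most $\Lambda+\sqrt\Lambda$. Since $g$ solves the differential equation in \eqref{fund},
$$
g(t+2t_0)=(e^{r_+t_0}+e^{r_-t_0})\,g(t+t_0)-e^{(r_++r_-)t_0}g(t).
$$
Iterating this identity at most $3n$ times gives $\int_0^Tg^2dt\le C(n,\Lambda,T)\int_0^{2t_0}g^2dt$. It remains to note that $x^\top(\E G)x\le T\int_0^Tg^2dt$.
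\end{proof}

The sizes of $U_k,V_k,R_k$ matter only for part (4) of the theorem and for the examples. The following estimates are proved in the Appendix.

\begin{proposition}\label{sizes}
Let $\lambda_k\to+\infty$. If $\mu_k^+=o(\sqrt{\lambda_k})$, then $R_k^2/(U_kV_k)\to0$. If $\sup_k\mu_k<\infty$, then
\begin{equation}\label{UV}
U_k\bowtie\frac1{(1+|\mu_k|)(\lambda_k+|\mu_k|)},\qquad V_k\bowtie\frac1{1+|\mu_k|}.
\end{equation}
\end{proposition}

\section{Estimation of Parameters}\label{sec:est}

With $\phi_k=(-u_k\tau_k,\ v_k\nu_k)\in\R^p$, equation \eqref{mode} becomes
$$
dv_k+(\kappa_ku_k-\rho_kv_k)\,dt=\theta\cdot\phi_k\,dt+dw_k .
$$
For a finite set $I$ of indices define
$$
K_I=\sum_{k\in I}\int_0^T\phi_k\phi_k^\top dt,\qquad
S_I=\sum_{k\in I}\int_0^T\phi_k\,dw_k,\qquad\Psi_I=\E K_I=\E S_IS_I^\top .
$$
The subscript $N$ stands for $I=(0,N]$. Fix $N_0$ such that $\Psi_{N_0}$ is positive definite.

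By Girsanov's theorem \cite[Chapter 7]{LS}, the laws of $(u_1,\ldots,u_N)$ for the parameters $\theta+\hv$ and $\theta$ are equivalent, with likelihood ratio
\begin{equation}\label{LR}
\exp\big(\hv\cdot S_N-\tfrac12\hv^\top K_N\hv\big).
\end{equation}
Proposition \ref{fixed} below shows that $K_N$ is almost surely invertible for $N\ge N_0$. The maximum likelihood estimator and its error are then
\begin{gather*}
\hat\theta_N=K_N^{-1}\sum_{k=1}^N\int_0^T\phi_k\big(dv_k+(\kappa_ku_k-\rho_kv_k)\,dt\big),\\
y_N:=\hat\theta_N-\theta=K_N^{-1}S_N .
\end{gather*}

We begin with the negative half of Theorem \ref{main}(2).

\begin{proposition}\label{necessary}
The sequence $\sigma_N$ fails to converge to zero if and only if there is an $\hv\in\R^p$ with
\begin{equation}\label{flat}
\ev\cdot\hv=1,\qquad \sup_N\hv^\top\Psi_N\hv<\infty .
\end{equation}
In that case the laws of $\{u_k,\ k\ge1\}$ for the parameters $\theta+t\hv$, $t\in\R$, are equivalent. No estimator of $\ev\cdot\theta$ is then consistent at two of these points.
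\end{proposition}

\begin{proof}
We have $\sigma_N^{-2}=\min\{\hv^\top\Psi_N\hv:\ \ev\cdot\hv=1\}$, which is non-decreasing in $N$ and is bounded if \eqref{flat} holds. Conversely, let $\sigma_N^{-2}\le L$ for all $N\ge N_0$. The sets $\{\hv:\ev\cdot\hv=1,\ \hv^\top\Psi_N\hv\le L\}$ are non-empty, compact and decreasing, so they have a common point.

Under \eqref{flat}, both $\hv\cdot S_N$ and $\hv^\top K_N\hv$ have finite limits with probability one. The ratio \eqref{LR}, with $t\hv$ in place of $\hv$, therefore has a positive limit, and the two laws are not singular. By Kakutani's theorem they are equivalent. Limits in probability are the same under equivalent laws, while $\ev\cdot(\theta+t\hv)=\ev\cdot\theta+t$.
\end{proof}

Next we obtain bounds for a fixed set $I$. Define the event
$$
\Omega_I(\eta)=\{\eta\Psi_I\le K_I\le\eta^{-1}\Psi_I\},\qquad0<\eta\le1,
$$
and let $Z_I=(S_I^\top K_I^{-1}S_I)^{1/2}$. The inverse is taken on the range of $\Psi_I$, and $Z_I=0$ if $\Psi_I=0$. Until the end of Section \ref{sec:as}, the positive constants $C,c$ depend only on $p$. Constants $C_q,C_\varepsilon,C_n$ may also depend on their subscript, on $T$, and on the bounds in \eqref{B}.

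\begin{proposition}\label{fixed}
For every finite $I$, $\eta\in(0,1]$ and $x>0$,
\begin{equation}\label{tails}
\PP\big(\Omega_I(\eta)^c\big)\le C\eta^{1/(4p)},\qquad\PP(Z_I>x)\le Ce^{-cx^2}.
\end{equation}
Under \eqref{B}, for all $q\ge1$ and $\varepsilon>0$,
\begin{equation}\label{tailsB}
\PP\big(\Omega_I(\eta)^c\big)\le C_q\eta^q,\qquad\PP(Z_I>x)\le C_\varepsilon e^{-(1-\varepsilon)x^2/2}.
\end{equation}
\end{proposition}

\begin{proof}
If $\Psi_I\hv=0$, then $\hv\cdot\phi_k\equiv0$ for $k\in I$. We may therefore work on the range of $\Psi_I$, of dimension $r\le p$, in coordinates in which $\Psi_I=\Id$. We drop the subscript $I$.

{\em The determinant.} Write $K=B\bar GB^\top$, where $\bar G$ is block diagonal with independent blocks $\bar G_k=(\E G_k)^{-1/2}G_k(\E G_k)^{-1/2}$, and $B$ is a non-random $r\times2|I|$ matrix with $BB^\top=\Id$. By the Cauchy--Binet formula,
$$
\det K=\sum_{E,F}\det B_E\,\det\bar G_{EF}\,\det B_F,
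$$
where $E,F$ run over $r$-element sets of columns. The minor $\det\bar G_{EF}$ vanishes unless $E$ and $F$ meet each block in equally many indices, and then it is a product of minors of the blocks. We have $\E\bar G_k=\Id$ and, by Proposition \ref{det}, $\E\det\bar G_k\ge1$. So $\E\det\bar G_{EF}$ is zero for $E\ne F$ and at least one for $E=F$. Consequently,
\begin{equation}\label{detK}
\E\det K\ge\sum_E(\det B_E)^2=1 .
\end{equation}

{\em The event $\Omega(\eta)$.} The variable $\det K$ is a Gaussian polynomial of degree at most $2p$. By \eqref{detK} and \eqref{CW}, $\PP(\det K<\eta^{1/2})\le C\eta^{1/(4p)}$. By Markov's inequality, $\PP(\tr K>\eta^{-1/(2p)})\le p\,\eta^{1/(2p)}$. Outside these two events all eigenvalues of $K$ lie in $[\eta,\eta^{-1}]$.

Under \eqref{B}, Proposition \ref{laplace} and independence give $\E\exp(-t\,\hv^\top K\hv)\le(1+c_nt)^{-n/2}$ for $|\hv|=1$ and $t>0$. Taking $t=1/\eta$, we get $\PP(\hv^\top K\hv\le4\eta)\le C_n\eta^{n/2}$. Fix an $\eta$-net of the unit sphere with at most $(3/\eta)^p$ points. If $\tr K\le\eta^{-1}$ and $K$ has an eigenvalue below $\eta$, then $|K^{1/2}\hv|\le2\eta^{1/2}$ at some point $\hv$ of the net. Also $\PP(\tr K>\eta^{-1})\le C_n\eta^n$ by \eqref{gauss}. Since $n$ is arbitrary, the first bound in \eqref{tailsB} follows.

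{\em The variable $Z$.} We use the method of mixtures; see \cite{PLS}. Let $0<\varepsilon\le1$. Integrating $\E\exp(\hv\cdot S-\hv^\top K\hv/2)\le1$ over $\hv\sim\mathcal N(0,(\varepsilon\eta)^{-1}\Id)$ gives
$$
\E\Big[\det\big(\Id+K/(\varepsilon\eta)\big)^{-1/2}\exp\big(\tfrac12S^\top(K+\varepsilon\eta\,\Id)^{-1}S\big)\Big]\le1 .
$$
On $\Omega(\eta)$ we have $K+\varepsilon\eta\,\Id\le(1+\varepsilon)K$, and the determinant is at most $(2\varepsilon^{-1}\eta^{-2})^p$. Therefore
$$
\PP(Z>x)\le\PP\big(\Omega(\eta)^c\big)+(2/\varepsilon)^{p/2}\eta^{-p}e^{-x^2/(2+2\varepsilon)}.
$$
For \eqref{tails}, take $\varepsilon=1$ and $\eta=e^{-x^2/(8p)}$. For \eqref{tailsB}, take $\varepsilon$ small, $\eta=e^{-\varepsilon x^2}$ and $q=1/\varepsilon$, and then rename $\varepsilon$.
\end{proof}

\begin{remark}{\rm
Small-ball bounds for Gram matrices are a standard tool at a fixed sample size; see \cite{TFS} for identically distributed trajectories. The uniformity in \eqref{tails} comes from \eqref{detK} and not from Gaussianity alone. In the counterexample of Lai and Wei \cite{LW}, the regressors are $(1,x_n)$ with $x_1=0$ and $x_{n+1}=\bar x_n+c\,\bar\epsilon_n$, where the bars denote running averages. They are Gaussian when the errors $\epsilon_n$ are, but $\E\det K_n\bowtie n\ln n$ and $\det\E K_n\bowtie n^2$.}
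\end{remark}

\section{Analysis of Estimators: Strong Consistency}\label{sec:as}

Since $|\ev\cdot y_N|\le s_NZ_N$, Proposition \ref{fixed} already gives consistency in probability when $\sigma_N\to0$. A union bound does not give almost sure convergence, because the information in other directions may double arbitrarily many times while $\sigma_N$ hardly moves. The next theorem shows that this growth does no harm. Put $\|y\|_M=(y^\top K_My)^{1/2}$.

\begin{theorem}\label{maximal}
There are $C,c>0$, depending only on $p$, such that
$$
\PP\Big(\sup_{N\ge M}\|\hat\theta_N-\theta\|_M>x\Big)\le Ce^{-cx^2}\qquad\text{for all }M\ge N_0,\ x>0 .
$$
\end{theorem}

We derive this theorem and parts (1)--(3) of Theorem \ref{main} from three lemmas. For $N_0\le M\le a\le b$, let $\dd_M(a,b)$ be the smallest number $\dd$ such that
$$
K_a^{-1}-K_b^{-1}\le\dd\,K_M^{-1}.
$$
It does not increase when $[a,b]$ is replaced by a subinterval.

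\begin{lemma}\label{increment}
$\|y_b-y_a\|_M\le\sqrt{\dd_M(a,b)}\,\big(Z_a+Z_{(a,b]}\big)$.
\end{lemma}

\begin{proof}
Put $L=K_b-K_a$ and $D=K_a^{-1}-K_b^{-1}=K_a^{-1}LK_b^{-1}$. Then $0\le D\le K_a^{-1}$ and
$$
D-K_b^{-1}LK_b^{-1}=DLK_b^{-1}=DK_aD\ge0 .
$$
Since $y_b-y_a=K_b^{-1}S_{(a,b]}-DS_a$, the Cauchy--Schwarz inequality gives
\begin{align*}
|\hv\cdot(y_b-y_a)|&\le(\hv^\top K_b^{-1}LK_b^{-1}\hv)^{1/2}Z_{(a,b]}+(\hv^\top D\hv)^{1/2}(S_a^\top DS_a)^{1/2}\\
&\le(\hv^\top D\hv)^{1/2}\big(Z_{(a,b]}+Z_a\big).
\end{align*}
Take the supremum over $\hv^\top K_M^{-1}\hv\le1$.
\end{proof}

\begin{lemma}\label{partition}
There is an integer $\varkappa=\varkappa(p)$ with the following property. For $N_0\le M\le M'<\infty$ and $0<\delta\le1/2$, there is a non-random partition of $[M,M']$ into at most $\delta^{-\varkappa}$ intervals such that
\begin{equation}\label{part}
\PP\big(\dd_M(a,b)>p\delta\text{ for some interval $[a,b]$ of the partition}\big)\le C\delta .
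\end{equation}
Under \eqref{B}, the same probability is at most $C_q\delta^q$ for every $q\ge1$.
\end{lemma}

\begin{proof}
Call an interval $[a,b]$ {\tt $r$-frozen} if $K_b\le(1+\delta)K_a$ on some $r$-dimensional subspace. Every interval is $0$-frozen, and a $p$-frozen subinterval of $[M,M']$ has $\dd_M(a,b)\le\delta$. We freeze one more direction at a time. The only obstacle arises when all the remaining directions have gained a large amount of information, and in that case no further splitting is needed.

{\em Step 1: splitting one interval.} Let $J=[a,b]\subset[M,M']$, $0\le r<p$ and $0<\gamma\le\delta$ be given, and put $\eta=\gamma^{4p}$. Choose coordinates in which $\Psi_a=\Id$; this does not affect comparisons of quadratic forms. Let $\psi_1(n)\le\cdots\le\psi_p(n)$ be the eigenvalues of $\Psi_n$. They are non-decreasing in $n$. Let $a^*$ be the first $n\in J$ with
$$
\psi_{r+1}(n)>\gamma^{-1}\eta^{-2},
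$$
and put $a^*=b+1$ if there is none. Note that $a^*>a$. We call $[a^*,b]$ the {\tt tail} of $J$.

On $[a,a^*)$ the function $g(n)=\psi_1(n)+\cdots+\psi_{r+1}(n)$ is non-decreasing and bounded by $p\gamma^{-1}\eta^{-2}$. So $[a,a^*)$ splits into at most $2p\gamma^{-5}\eta^{-6}$ intervals $[a',b']$ with $g(b')-g(a')\le\gamma^4\eta^4$. We call them the {\tt children} of $J$.

For a child $[a',b']$, let $\Pi$ be the orthogonal projection onto the span of the first $r+1$ eigenvectors of $\Psi_{b'}$, and let $Y=\tr\big(\Pi(K_{b'}-K_{a'})\big)$. By Ky Fan's minimum principle, $\tr(\Pi\Psi_{a'})\ge g(a')$. Hence $\E Y\le\gamma^4\eta^4$. As $Y$ is the squared norm of a centered Gaussian element, \eqref{gauss} gives
$$
\PP(Y>\gamma\eta)\le(2n-1)!!\,(\gamma\eta)^{3n},\qquad n\ge1 .
$$
Say that the splitting {\tt succeeds} if $Y\le\gamma\eta$ for every child, $\Omega_a(\eta)$ occurs, and, when the tail is non-empty, $\Omega_{a^*}(\eta)$ occurs. By \eqref{tails} and the case $n=2$, the probability of failure is at most $C\gamma$. Under \eqref{B} it is at most $C_q\gamma^q$, by \eqref{tailsB} and a large $n$.

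{\em Step 2: consequences of success.} For a child, $K_{a'}\ge K_a\ge\eta\,\Id$. On the range of $\Pi$ we thus have $K_{b'}-K_{a'}\le\gamma\eta\,\Id\le\delta K_{a'}$. So every child is $(r+1)$-frozen.

Suppose in addition that $J$ is $r$-frozen and has a non-empty tail. On the span of the last $p-r$ eigenvectors of $\Psi_{a^*}$,
$$
K_{a^*}\ge\eta\Psi_{a^*}\ge\gamma^{-1}\eta^{-1}\Id\ge\delta^{-1}K_a .
$$
For $n\ge a$ the matrix $F_n=K_a^{1/2}K_n^{-1}K_a^{1/2}$ has eigenvalues in $(0,1]$. By the min-max principle, at least $p-r$ eigenvalues of $F_{a^*}$ are at most $\delta$, and at least $r$ eigenvalues of $F_b$ are at least $1-\delta$. Therefore
$$
\tr(F_{a^*}-F_b)\le r+(p-r)\delta-r(1-\delta)=p\delta .
$$
Since $F_{a^*}\ge F_b$, this gives $K_{a^*}^{-1}-K_b^{-1}\le p\delta K_a^{-1}\le p\delta K_M^{-1}$, that is, $\dd_M(a^*,b)\le p\delta$.

{\em Step 3: iteration.} Generation $0$ consists of $[M,M']$. If generation $r<p$ has $m_r$ intervals, split each of them as in Step 1, with this $r$ and with $\gamma=\delta/m_r$. Their children form generation $r+1$. The partition consists of generation $p$ and all the non-empty tails. It depends only on the matrices $\Psi_n$, so it is non-random. Since
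$$
m_{r+1}\le2p\,m_r(m_r/\delta)^{24p+5}
$$
and $\delta\le1/2$, it has at most $m_0+\cdots+m_p\le\delta^{-\varkappa}$ intervals for a suitable $\varkappa(p)$.

Suppose that all splittings succeed. By Step 2, every interval of generation $r$ is $r$-frozen, and so every interval of the partition has $\dd_M\le p\delta$. The probability that some splitting fails is at most $\sum_{r<p}m_r\,C\delta/m_r=Cp\delta$. Under \eqref{B} it is at most $\sum_{r<p}m_rC_q(\delta/m_r)^q\le C_qp\delta^q$.
\end{proof}

Fix $N_0\le M\le M'<\infty$. For $i\ge1$, let $\mathcal P_i$ be the partition corresponding to $\delta=2^{-i}$. Let $\pi_i(n)$ be the left endpoint of the interval of $\mathcal P_i$ containing $n$.

\begin{lemma}\label{chain}
Outside an event of probability at most $C2^{-i}$,
\begin{equation}\label{chainbd}
\dd_M(\pi_i(n),n)\le p2^{-i},\qquad\|y_n-y_{\pi_i(n)}\|_M\le C2^{-i/3}\qquad\text{for all }n\in[M,M'].
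\end{equation}
Under \eqref{B}, the exceptional probability is at most $C_q2^{-qi}$ for every $q\ge1$.
\end{lemma}

\begin{proof}
We use Kolmogorov's chaining. Let $E_j$ be the event that
\begin{itemize}
\item $\dd_M(a,b)\le p2^{-j}$ for all $[a,b]\in\mathcal P_j$, and
\item $Z_a\le j$ and $Z_{(a,b]}\le j$ whenever $a<b$ are left endpoints of intervals in $\mathcal P_j\cup\mathcal P_{j+1}$.
\end{itemize}
By \eqref{tails}, the second requirement fails with probability at most $C4^{\varkappa j}e^{-cj^2}$. With Lemma \ref{partition}, this shows that the complement of $\bigcap_{j\ge i}E_j$ satisfies the stated probability bounds.

Work on $\bigcap_{j\ge i}E_j$. The points $\pi_j(n)$ and $\pi_{j+1}(n)$ are at most $n$. So both lie in the interval, of $\mathcal P_j$ or $\mathcal P_{j+1}$, that contains $n$ and begins at the smaller of them. Lemma \ref{increment} gives
$$
\|y_{\pi_{j+1}(n)}-y_{\pi_j(n)}\|_M\le2j\sqrt{p2^{-j}},\qquad j\ge i .
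$$
The same lemma gives $y_{\pi_j(n)}\to y_n$ as $j\to\infty$, because $\dd_M(\pi_j(n),n)\to0$ and only finitely many variables $Z_I$ are involved. Summing over $j\ge i$ proves \eqref{chainbd}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{maximal}]
For $a\ge M$ we have $\|y_a\|_M\le\|y_a\|_a=Z_a$. By Lemma \ref{chain} and \eqref{tails},
$$
\PP\Big(\max_{M\le n\le M'}\|y_n\|_M>x+C\Big)\le C2^{-i}+C2^{\varkappa i}e^{-cx^2}.
$$
Take $i=\lceil cx^2/(2\varkappa)\rceil$, let $M'\to\infty$, and adjust the constants.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Take $M=N_0$, and let $C$ be the constant in \eqref{chainbd}. Let $A_{i,M'}$ be the event that $[M,M']$ contains $2^{\varkappa i}$ disjoint intervals $[n,n']$ with $\|y_n-y_{n'}\|_M>2C2^{-i/3}$. If \eqref{chainbd} holds, each such interval must straddle a break of $\mathcal P_i$, and there are fewer than $2^{\varkappa i}$ breaks. Hence $\PP(A_{i,M'})\le C2^{-i}$.

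These events increase with $M'$, so their union $A_i$ obeys the same bound. If $\{y_n\}$ is not a Cauchy sequence, then $A_i$ occurs for all large $i$. This has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2) and (3)]
By Proposition \ref{necessary}, it is enough to prove (3). Let $\sigma_N\to0$. For each $j\ge2$ consider the finite interval
$$
[M,M']=\{N\ge N_0:\ 2^{-j-1}<\sigma_N^2\le2^{-j}\},
$$
ignoring those $j$ for which it is empty. Fix $\chi>0$, and put $i=\lceil\chi\log_2j\rceil$ and $\eta=2^{-i/4}$.

The probability that one of \eqref{chainbd}, $\Omega_M(\eta)$, $\Omega_{M'}(\eta)$ fails is at most $Cj^{-\chi/(16p)}$. This is summable in $j$ for $\chi=32p$. Under \eqref{B} the failure probabilities are summable for every $\chi>0$.

Next, let $c$ be any constant for which $\PP(Z_I>x)=O(e^{-cx^2})$ uniformly in $I$. The partition $\mathcal P_i$ has $O(j^{\varkappa\chi})$ left endpoints $a$. With probability $1-O(j^{-1-\chi})$, all of them satisfy
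\begin{equation}\label{Zgrid}
Z_a^2\le c^{-1}\big(1+(\varkappa+1)\chi\big)\ln j .
\end{equation}
By the Borel--Cantelli lemma, with probability one all these events occur for all large $j$.

For such $j$, let $N\in[M,M']$ and $a=\pi_i(N)$. Then
$$
\eta2^{-j-1}\le s_{M'}^2\le s_N^2\le s_M^2\le\eta^{-1}2^{-j}.
$$
Hence $s_N\to0$, $\ \ln\ln(1/s_N)/\ln j\to1$, and $s_M\le\sqrt2\,2^{i/4}s_N$. By \eqref{chainbd},
\begin{gather*}
s_a^2-s_N^2\le p2^{-i}s_M^2\le2p\,2^{-i/2}s_N^2,\\
|\ev\cdot(y_N-y_a)|\le s_M\|y_N-y_a\|_M\le C2^{-i/12}s_N .
\end{gather*}
Since $|\ev\cdot y_a|\le s_aZ_a$, it follows from \eqref{Zgrid} that the upper limit in \eqref{lil} is at most
$$
\big((1+(\varkappa+1)\chi)/(2c)\big)^{1/2}.
$$
With $\chi=32p$ and $c$ from \eqref{tails}, this depends only on $p$. Under \eqref{B}, let $\chi\downarrow0$ and $c\uparrow1/2$ to obtain the bound $1$.

The value $1$ is attained for \eqref{string} when $\theta_1$ is known and consecutive modes are observed. There $S_N$ is a sum of independent centered variables with bounded fourth moments and with variances $V_k\bowtie1$. Also $K_N/\Psi_N\to1$ with probability one, so the classical law of the iterated logarithm gives equality.
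\end{proof}

\begin{remark}{\rm
For a diagonalizable equation of first order in time, each $G_k$ is a scalar and Proposition \ref{det} is trivial. The same proofs therefore give parts (1), (2) and the bound \eqref{lil} for parabolic equations with several parameters and arbitrary eigenvalues.}
\end{remark}

The condition $\sigma_N\to0$ is easy to check when $\lambda_k\to+\infty$ and $\mu_k^+=o(\sqrt{\lambda_k})$. Let $\Phi_N$ be the block diagonal part of $\Psi_N$, with blocks
$$
\Psi_{1,N}=\sum_{k\le N}U_k\tau_k\tau_k^\top,\qquad\Psi_{2,N}=\sum_{k\le N}V_k\nu_k\nu_k^\top .
$$
Each $\E G_k$ is positive definite, so Proposition \ref{sizes} gives $\varrho:=\sup_kR_k/\sqrt{U_kV_k}<1$. Hence
\begin{equation}\label{block}
(1-\varrho)\Phi_N\le\Psi_N\le2\Phi_N .
\end{equation}

\begin{corollary}[Algebraic case]\label{algebraic}
Let $\lambda_k\bowtie k^\alpha$ with $\alpha>0$, $\ \sup_k\mu_k<\infty$, and $1+|\mu_k|\bowtie k^\beta$. Let the components of $\tau_k$ and $\nu_k$ satisfy $|\tau_{ki}|\bowtie k^{\alpha_i}$ and $|\nu_{kj}|\bowtie k^{\beta_j}$, with distinct $\alpha_i$ and distinct $\beta_j$. Then $\sigma_N\to0$ holds for the coefficient $\theta_{1i}$, respectively $\theta_{2j}$, if and only if
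\begin{equation}\label{order}
\alpha_i\ge\frac{\max(\alpha,\beta)+\beta-1}2,\qquad\text{respectively}\qquad\beta_j\ge\frac{\beta-1}2 .
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{block} and \eqref{UV}, for $\hv=(\hv_1,\hv_2)$ the sequence $\hv^\top\Psi_N\hv$ is bounded if and only if
$$
\sum_k(\hv_1\cdot\tau_k)^2k^{-\beta-\max(\alpha,\beta)}+\sum_k(\hv_2\cdot\nu_k)^2k^{-\beta}<\infty .
$$
The order of $|\hv_1\cdot\tau_k|$ is the largest $\alpha_i$ with $\hv_{1i}\ne0$, and similarly for $\hv_2$. Apply Proposition \ref{necessary}.
\end{proof}

As an example, let $\Lap$ be the Dirichlet Laplacian in a smooth bounded domain of $\R^d$, and consider $u_{tt}=\theta_1\Lap u+\theta_2\B_1u_t+\dot W$ with $\theta_1,\theta_2>0$.

\begin{center}
\begin{tabular}{lccc}
\hline
$\B_1$ & $-1$ & $\Lap$ & $-\Lap^2$\\
\hline\hline
Order of $\tau_k^2U_k$ & $k^{2/d}$ & $1$ & $k^{-4/d}$\\
$\theta_1$ can be recovered for & all $d$ & all $d$ & $d\ge4$\\
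\hline
\end{tabular}
\end{center}

For $\beta\le\alpha$, conditions \eqref{order} are those of \cite{LL}. For $\beta>\alpha$ they correct \cite[Theorem 1.1(1)]{LL}, which has $\alpha$ in place of $\max(\alpha,\beta)$ and gives $d\ge2$ in the last column. The relation $U_k\bowtie(\lambda_k|\mu_k|)^{-1}$ used there fails when $\mu_k/\lambda_k\to-\infty$, since then $U_k\le T^2/\mu_k^2$. This comparison refers to the arXiv text \cite{LL}; we have not checked it against \cite{LL2}.

\section{Analysis of Estimators: Asymptotic Normality}\label{sec:clt}

Assume \eqref{H}, and define
$$
Q_k=\frac1{U_k}\int_0^Tu_k^2\,dt,\qquad X_k=\frac1{\sqrt{U_k}}\int_0^Tu_k\,dw_k .
$$
Averaging over the modes is not available, but it is not needed: each high mode is already nearly Gaussian, given its own information. The underlying fact goes back to Arat\'o, Kolmogorov and Sinai \cite{AKS}, for whom the studentized frequency estimator of a complex Ornstein--Uhlenbeck process is exactly normal. The explosive case below follows an idea of Anderson \cite{And}.

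\begin{lemma}\label{mixed}
Every subsequence of $\{(Q_k,X_k)\}$ has a further subsequence that converges in distribution to a pair $(Q,\sqrt Q\,\zeta)$, where $\zeta$ is standard Gaussian and independent of $Q$.
\end{lemma}

\begin{proof}
The sequence is tight, because $\E Q_k=\E X_k^2=1$. We may assume that $\mu_k$ has a limit in $[-\infty,+\infty]$, and we drop the index $k$.

{\em Case 1: $\mu\to-\infty$.} The norm of the operator $H_1$ from Proposition \ref{det} is at most that of convolution with $f1_{[0,\infty)}$ on $L_2(\R)$. Considering $\omega^2\le\lambda/2$ and $\omega^2>\lambda/2$ separately, we get
$$
\|H_1\|^2\le\sup_{\omega\in\R}\frac1{(\lambda-\omega^2)^2+\mu^2\omega^2}\le\frac4{\lambda^2}+\frac2{\mu^2\lambda}.
$$
Also $\|H_1\|_2^2=U\bowtie(|\mu|\lambda)^{-1}$, by \eqref{UV} and \eqref{H}. Therefore
$$
\Var Q=\frac{2\|H_1^2\|_2^2}{U^2}\le\frac{2\|H_1\|^2}U=O\Big(\frac{|\mu|}\lambda+\frac1{|\mu|}\Big)\to0 .
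$$
The martingale central limit theorem gives the claim with $Q=1$.

{\em Case 2: $\mu\to+\infty$.} Let $\tilde u(t)=1_{\{t>T/2\}}\int_0^{T/2}f(t-s)\,dw(s)$. By \eqref{explicit} and \eqref{osc}, $U\bowtie e^{\mu T}/(\lambda\mu^2)$ and
$$
\E\int_0^T(u-\tilde u)^2dt=2\int_0^{T/2}(T/2-t)f^2\,dt=O(e^{\mu T/2}/\lambda)=o(U).
$$
So $u$ can be replaced by $\tilde u$ in both $Q$ and $X$. Given the path of $w$ on $[0,T/2]$, the integral $\int_0^T\tilde u\,dw$ is centered Gaussian with variance $\int_0^T\tilde u^2dt$. The claim follows.

{\em Case 3: $\mu\to\mu_*\in\R$.} Let $\ell=\sqrt{\lambda-\mu^2/4}$, and define the complex processes
$$
\xi(t)=\int_0^te^{-\mathrm i\ell s}dw(s),\qquad z(t)=\int_0^te^{\mu(t-s)/2}d\xi(s).
$$
Then $\ell u(t)=\operatorname{Im}\big(e^{\mathrm i\ell t}z(t)\big)$, and so
$$
\ell\int_0^Tu\,dw=\operatorname{Im}\int_0^Tz\,d\bar\xi,\qquad
\ell^2\int_0^Tu^2dt=\frac12\int_0^T|z|^2dt-\frac12\operatorname{Re}\int_0^Te^{2\mathrm i\ell t}z^2dt .
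$$
Since $\ell\to\infty$, the Gaussian martingale $\xi$ converges in distribution in $C[0,T]$ to $\xi_*$, where $\sqrt2\,\xi_*$ is a standard planar Brownian motion. Jointly with it, $z$ converges to the solution of $dz_*=\frac12\mu_*z_*dt+d\xi_*$, $z_*(0)=0$.

The last integral in the display tends to zero in probability, because the Riemann--Lebesgue lemma holds uniformly on compact subsets of $C[0,T]$. The number $\ell^2U$ has a positive finite limit. By the convergence theorem for stochastic integrals, it remains to identify the law of
$$
\Big(\frac12\int_0^T|z_*|^2dt,\ \operatorname{Im}\int_0^Tz_*\,d\bar\xi_*\Big).
$$
By L\'evy's characterization, $b_1+\mathrm ib_2=\sqrt2\int_0^{\cdot}(z_*/|z_*|)\,d\bar\xi_*$ defines independent standard Brownian motions $b_1,b_2$. By It\^o's formula,
$$
d|z_*|^2=(\mu_*|z_*|^2+1)\,dt+\sqrt{2|z_*|^2}\,db_1 .
$$
This equation has a pathwise unique strong solution (Yamada--Watanabe; see \cite[Chapter IX]{RY}), so $|z_*|$ is independent of $b_2$. The second coordinate equals $2^{-1/2}\int_0^T|z_*|\,db_2$. Given $|z_*|$, it is centered Gaussian with variance equal to the first coordinate.
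\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(4)]
{\em Step 1: an exactly Gaussian model.} The pairs $(Q_k,X_k)$ have bounded fourth moments. By Lemma \ref{mixed}, the quadratic Wasserstein distance between the laws of $(Q_k,X_k)$ and $(Q_k,\sqrt{Q_k}\,\zeta)$, with $\zeta$ an independent standard Gaussian variable, tends to zero.

Enlarging the probability space, we can thus attach a pair $(\tilde Q_k,\zeta_k)$ to each mode, independently for different $k$. Here $\tilde Q_k$ has the law of $Q_k$, the variable $\zeta_k$ is standard Gaussian and independent of $\tilde Q_k$, and, using also Proposition \ref{sizes},
$$
\varepsilon_k:=\E|Q_k-\tilde Q_k|+\E\big|X_k-\tilde Q_k^{1/2}\zeta_k\big|^2+\frac{R_k^2}{U_kV_k}\to0 .
$$
Let $\tilde K_N$ be block diagonal, with first block $\sum_{k\le N}U_k\tilde Q_k\tau_k\tau_k^\top$ and with the same second block as $K_N$. Let $\tilde S_N$ have first component $-\sum_{k\le N}(U_k\tilde Q_k)^{1/2}\zeta_k\tau_k$ and the same second component as $S_N$. Put $\tilde s_N^2=\ev^\top\tilde K_N^{-1}\ev$. Since $\ev\in\R^{p_1}\times\{0\}$, conditioning on $\{\tilde Q_k\}$ shows that
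\begin{equation}\label{exact}
\ev^\top\tilde K_N^{-1}\tilde S_N/\tilde s_N\ \text{ is standard Gaussian for every }N\ge N_0 .
\end{equation}

{\em Step 2: bounds in probability.} By \eqref{tails} and \eqref{block}, the matrix $\Phi_N^{-1/2}K_N\Phi_N^{-1/2}$ and its inverse are bounded in probability. The same holds with $\tilde K_N$, each block of which has the law of a diagonal block of $K_N$. Let $\av_N=K_N^{-1}\ev/s_N$. Since $\av_N^\top K_N\av_N=1$ and $\E|\Phi_N^{-1/2}\tilde S_N|^2=p$, the vectors
\begin{equation}\label{tight}
\Phi_N^{1/2}\av_N,\qquad\Phi_N^{1/2}\tilde K_N^{-1}\tilde S_N,\qquad\Phi_N^{1/2}\tilde K_N^{-1}K_N\av_N
\end{equation}
are bounded in probability.

Moreover, $\av_N\to0$ with probability one. Indeed, $K_N^{-1}$ decreases to a limit $\Gamma\ge0$, and $s_N\to0$ forces $\Gamma\ev=0$. Hence $|K_N^{-1}\ev|^2=|(K_N^{-1}-\Gamma)\ev|^2\le\|K_N^{-1}-\Gamma\|\,s_N^2$.

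{\em Step 3: comparison.} We claim that, in probability,
\begin{equation}\label{close}
\av_N^\top(S_N-\tilde S_N)\to0,\qquad\av_N^\top(K_N-\tilde K_N)\Phi_N^{-1/2}\to0 .
\end{equation}
Fix $k_0$. The contribution of the modes $k\le k_0$ tends to zero, because $\av_N\to0$ and $\Phi_N^{-1/2}$ is bounded. Let $S'$ and $K'$ be the contributions of the modes $k_0<k\le N$ to $S_N-\tilde S_N$ and $K_N-\tilde K_N$. Put $\varepsilon=\sup_{k>k_0}\varepsilon_k$ and
$$
l_k=U_k\tau_k^\top\Psi_{1,N}^{-1}\tau_k,\qquad l_k'=V_k\nu_k^\top\Psi_{2,N}^{-1}\nu_k,
$$
so that $\sum_{k\le N}(l_k+l_k')=p$. The terms of $S'$ are independent and centered, and $\E|\int_0^Tu_kv_k\,dt|=R_k$. Therefore
\begin{gather*}
\E|\Phi_N^{-1/2}S'|^2\le\varepsilon\sum_kl_k\le p\varepsilon,\\
\E\|\Phi_N^{-1/2}K'\Phi_N^{-1/2}\|\le\sum_k\big(\varepsilon l_k+(\varepsilon l_kl_k')^{1/2}\big)\le p(\varepsilon+\sqrt\varepsilon).
\end{gather*}
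These bounds are uniform in $N$, and $\varepsilon\to0$ as $k_0\to\infty$. Together with \eqref{tight}, this proves \eqref{close}.

Finally, $\ev=s_NK_N\av_N$. By \eqref{tight} and \eqref{close},
\begin{align*}
\ev^\top\tilde K_N^{-1}\tilde S_N/s_N&=\av_N^\top\tilde S_N+\av_N^\top(K_N-\tilde K_N)\tilde K_N^{-1}\tilde S_N=\av_N^\top S_N+o_{\PP}(1),\\
\tilde s_N^2/s_N^2&=1+\av_N^\top(K_N-\tilde K_N)\tilde K_N^{-1}K_N\av_N=1+o_{\PP}(1).
\end{align*}
Since $\av_N^\top S_N=\ev\cdot y_N/s_N$, the result follows from \eqref{exact}.
\end{proof}

The string \eqref{string} observed once per octave has $\tau_k=4^k$, $\nu_k=1$ and $\kappa_k=\rho_k=0$. Both \eqref{B} and \eqref{H} hold, $\Psi_{1,N}\bowtie4^N$, and $\Psi_{2,N}\bowtie N$. Thus both estimators are strongly consistent and satisfy \eqref{lil} with $C=1$, and the usual confidence interval for $\theta_1$ is asymptotically exact.

Two examples show that the restrictions in part (4) are needed. In both, $p=1$, $\theta=0$ and $\sigma_N\to0$.

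{\em A dissipation coefficient.} Let $\lambda_k=k^2$, $\rho_k=0$ and $\nu_k=-k!$, so that \eqref{H} holds. The last mode dominates, and by It\^o's formula
$$
-\frac{S_N}{N!}=\int_0^Tv_N\,dw_N+o_{\PP}(1)=\frac{v_N^2(T)+N^2u_N^2(T)-T}2+o_{\PP}(1).
$$
The vector $(v_N(T),Nu_N(T))$ converges in distribution to $\mathcal N(0,\frac T2\Id)$. Hence $\PP(\hat\theta_N>\theta)\to1-e^{-1}$, and no positive normalization of the error has a standard Gaussian limit.

{\em An evolution coefficient under very strong damping.} Let $\kappa_k=k$, $\tau_k=k^2k!$ and $\mu_k=-k^2$, so that only the last requirement in \eqref{H} fails. By \eqref{over}, $k^2f_k(t)\to1$ boundedly for $0<t\le T$. So $-S_N/N!$ converges in distribution to $\int_0^Tw\,dw=(w^2(T)-T)/2$, and $\PP(\hat\theta_N>\theta)\to\PP(|\zeta|<1)\ne1/2$.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

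We first prove the estimates for the fundamental solution.

\begin{proof}[Proof of Proposition \ref{sizes}]
Let $k$, and hence $\lambda$, be large. Constants here may depend on $T$.

Suppose that $|\mu|\le\sqrt\lambda$. Then $\ell=\sqrt{\lambda-\mu^2/4}\bowtie\sqrt\lambda$ and, for some $\varphi$,
\begin{equation}\label{explicit}
\ell f(t)=e^{\mu t/2}\sin\ell t,\qquad\ell\dot f(t)=\sqrt\lambda\,e^{\mu t/2}\sin(\ell t+\varphi).
\end{equation}
Split $[0,T]$ into intervals of length between $\pi/\ell$ and $2\pi/\ell$. On each of them $e^{\mu t}$ varies by a bounded factor, so
\begin{equation}\label{osc}
\lambda U\bowtie V\bowtie\int_0^T(T-t)e^{\mu t}dt,\qquad\lambda R\bowtie\int_0^Te^{\mu t}dt .
\end{equation}
This gives $R^2/(UV)\le C(1+\mu^+)^2/\lambda$. It also gives \eqref{UV} when $\mu$ is bounded above.

Under either hypothesis, the only other case is $m:=-\mu>\sqrt\lambda$. Integrating the identities
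$$
\frac d{dt}(\dot f^2+\lambda f^2)=-2m\dot f^2,\qquad\frac d{dt}\Big(f\dot f+\frac m2f^2\Big)=\dot f^2-\lambda f^2
$$
gives $\int_0^\infty\dot f^2dt=\lambda\int_0^\infty f^2dt=1/(2m)$. The function $g=\dot f+mf$ solves the same equation as $f$, with $g(0)=1$ and $\dot g=-\lambda f$. Its energy $\dot g^2+\lambda g^2$ does not increase, so $|g|\le1$. Consequently,
\begin{equation}\label{over}
f(t)=\int_0^te^{-m(t-s)}g(s)\,ds,\qquad|f|\le\frac1m,\qquad|g(t)-1|\le\frac{\lambda t}m .
\end{equation}
Hence $V\le C/m$ and $U+R\le C\min\big(1/(m\lambda),1/m^2\big)$.

For the lower bounds, put $t_1=\frac12\min(T,m/\lambda)\ge1/(2m)$. By \eqref{over}, $g\ge1/2$ on $[0,t_1]$, and so $f\ge c/m$ on $[1/(4m),t_1]$. This gives $U\ge ct_1/m^2$. By the Cauchy--Schwarz inequality, $V\ge2Tm\,f^2(1/(4m))\ge c/m$. Thus \eqref{UV} holds, and $R^2/(UV)\le CU/V\le C/\lambda$.
\end{proof}

The following known results are used in the paper.

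\medskip\noindent{\bf Gaussian norms.} Let $Y$ be a centered Gaussian element of a Hilbert space and $y$ a fixed vector. Diagonalizing the covariance of $Y$ gives, for every integer $n\ge1$,
\begin{equation}\label{gauss}
\E\|Y\|^{2n}\le(2n-1)!!\,\big(\E\|Y\|^2\big)^n,\qquad\E e^{-\|Y+y\|^2}\le\big(1+2\E\|Y\|^2\big)^{-1/2}.
\end{equation}

\medskip\noindent{\bf The Carbery--Wright inequality} \cite[Theorem 8]{CW}. If $P$ is a non-zero polynomial of degree at most $n$ in independent standard Gaussian variables, then, with an absolute constant $C$,
\begin{equation}\label{CW}
\PP\big(|P|<\varepsilon\,\E|P|\big)\le Cn\,\varepsilon^{1/n},\qquad\varepsilon>0 .
\end{equation}
The bound does not depend on the number of variables, so it extends to non-zero $L_2$ limits of such polynomials.

\medskip\noindent{\bf Kakutani's theorem} \cite{Kak}. Two countable products of probability measures whose corresponding factors are equivalent are either equivalent or mutually singular.

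\medskip\noindent{\bf A martingale central limit theorem.} If $M_n$ are continuous local martingales with $M_n(0)=0$ and $\langle M_n\rangle(T)\to1$ in probability, then $M_n(T)$ converges in distribution to $\mathcal N(0,1)$. This follows from the Dambis--Dubins--Schwarz time change \cite[Chapter V]{RY}.

\medskip\noindent{\bf Convergence of stochastic integrals} \cite[Theorem 2.2]{KP}. Let $\xi_n$ be continuous martingales starting at zero with $\sup_n\E|\xi_n(T)|^2<\infty$, and let $z_n$ be continuous adapted processes. If $(z_n,\xi_n)\to(z,\xi)$ in distribution in $C[0,T]$, then $(z_n,\xi_n,\int z_n\,d\xi_n)\to(z,\xi,\int z\,d\xi)$ in distribution.

\end{document}
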